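# No Approximation Scheme and No Gain over Monte Carlo: Hardness of Weighted Prototype Selection with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set can be summarized by a few weighted examples chosen to minimize the maximum mean discrepancy (MMD). Gurumoorthy, Dhurandhar, Cecchi and Aggarwal proposed ProtoDash and the slower ProtoGreedy for this task. We ask how much more any efficient algorithm can achieve. With $m$ prototypes both methods reach squared MMD at most $1/m$, as random sampling does. For the Gaussian kernel we prove that reaching $(1-\epsilon)/m$ is NP-hard, even when $m$ equally weighted prototypes with error $\epsilon/m$ exist and the algorithm may use arbitrary real weights. The error guarantee of ProtoDash is therefore optimal in polynomial time, including its constant. A version of this bound holds for every radial kernel that is positive definite in all dimensions. We also prove that the score which ProtoDash maximizes has no polynomial-time approximation scheme for the Gaussian kernel, unless NP has subexponential algorithms. This holds in nearly logarithmic dimension and with condition number close to one.

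## I. Introduction

A few representative examples often describe a data set better than a fitted model does. Kim, Khanna and Koyejo [1] proposed choosing such prototypes by minimizing their MMD from the data. Gurumoorthy et al. [2] added non-negative importance weights. They showed that the resulting scoring function is weakly submodular, and obtained approximation ratios for ProtoGreedy and ProtoDash in terms of sparse eigenvalues of the kernel matrix.

In the experiments of [2], all of which use the Gaussian kernel, the more expensive ProtoGreedy brings almost no benefit. The authors ask whether the theoretical gap between the two methods can be closed. They also take up a question of [1] about the role of the kernel. Behind both lies a broader question: when a data set has an excellent summary, can additional computation find it?

Hardness results for sparse approximation do not answer this, because their reductions design the dictionary freely. The Gaussian kernel leaves little freedom. Its entries are positive, their logarithms must come from Euclidean distances, and an identity among the data points need not survive the feature map. We overcome these restrictions by encoding a hard problem as a very weak perturbation of the identity matrix. A Cartesian power of the point set then amplifies the perturbation.

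The contributions are as follows.

- **A sharp threshold for the error.** It is NP-hard to distinguish data sets with a summary of error $\epsilon/m$ from those on which every summary has error at least $(1-\epsilon)/m$. This remains true with signed weights and with oversampling by any constant factor (Theorem IV.4).
- **Optimality of ProtoDash.** For constants $\lambda$ and $\gamma$, a guarantee $\lambda\cdot\mathrm{OPT}+\gamma/m$ is achievable in polynomial time exactly when $\gamma\ge1$, unless P = NP. Both algorithms of [2] achieve it with $\lambda=0$ and $\gamma=1$ (Corollary IV.5).
- **Other kernels.** For the Laplace, Matérn, inverse multiquadric and other radial kernels, the best additive error in polynomial time is $\Theta(1/m)$ (Theorem IV.6).
- **No approximation scheme for the score.** Approximating the Gaussian score within $1-\epsilon$ takes time $\exp((\log n)^{\Omega(1/\epsilon)})$, unless NP has subexponential algorithms (Theorem V.1).

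## II. Problem Statement

Let $x_1,\dots,x_n\in\mathbb R^d$ be the data and $k$ a positive definite kernel with $k(x,x)=1$. Put $K_{ij}=k(x_i,x_j)$ and $\mu=K\mathbf 1/n$. Prototypes are chosen from the data. This is the special case of [2] in which source and target coincide, so our lower bounds also cover the general case.

The *error* of a weight vector $w\in\mathbb R^n$ is its squared MMD,
$$\mathcal E(w)=(w-\mathbf 1/n)^{T}K(w-\mathbf 1/n).$$
We write $\mathrm{OPT}_m$ for its minimum over $w\ge0$ with at most $m$ non-zero entries. The *score* of [2] is
$$f(S)=\max_{w\ge0,\ \mathrm{supp}(w)\subseteq S}l(w),\qquad l(w)=w^T\mu-\tfrac12w^TKw=\tfrac12\big(\mathcal E(0)-\mathcal E(w)\big).$$

ProtoGreedy repeatedly adds the point that increases $f$ most. ProtoDash adds the point at which the gradient $\mu-Kw$ is largest. Both then reoptimize the weights.

The Gaussian kernel is $k(x,y)=e^{-|x-y|^2}$. Other bandwidths are obtained by rescaling the data. A *radial kernel* will mean
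$$k(x,y)=\varphi(|x-y|^2),\qquad \varphi(s)=\int_{[0,\infty)}e^{-ts}\,d\nu(t),$$
where $\nu$ is a probability measure and $\varphi$ is non-constant and computable in polynomial time. By Schoenberg's theorem [3], every continuous normalized function of distance that is positive definite in all dimensions has such a representation.

## III. Related Work

The ratios in [2] build on weak submodularity [4], [5]. Error bounds of order $1/m$ go back to Maurey's sampling argument [6] and its greedy counterparts [7]. Pronzato [8] treats their use for MMD. Kernel thinning beats this rate under dimension or tail assumptions [9], and more generally when the kernel matrix is approximately of low rank [10]. Unconditional lower bounds such as [11] exhibit inputs with no good summary. They leave open whether an algorithm can beat sampling whenever a good summary exists.

The closest hardness results concern exact optimization with equal weights. Joshi et al. [12] proved NP-hardness for the linear kernel. Chen et al. [13] conjectured hardness for kernel discrepancies, and Kirk [14] proved it when the kernel is part of the input. Here the kernel is fixed, the weights are free, and the gap is the largest possible up to $\epsilon$. Related inapproximability results for unrestricted matrices include [15] on variable selection and [16] on discrepancy.

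Two of our lemmas adapt known arguments. Lemma IV.1 is the greedy recursion of DeVore and Temlyakov [7]. Lemma IV.2 uses the subspace of consistent vectors and the decoding procedure of Guruswami et al. [17] and Briët, Regev and Saket [18]. The new steps are the amplification inside Gaussian geometry, the treatment of signed weights in Lemma IV.3, and the reduction for the score.

## IV. Limits of Prototype Selection

### A. Preliminaries

For functions on a finite set, $\mathbb E$ is the uniform average, $\langle g,h\rangle=\mathbb E[gh]$ and $\|g\|^2=\langle g,g\rangle$. For matrices, $\|\cdot\|$ is the operator norm and $J$ is the all-ones matrix. With $h=nw$ and $v=h-1$,
$$n\,\mathcal E(w)=\langle v,Kv\rangle.\tag{1}$$

Suppose points $(z_x)_{x\in\Omega}$ have Gaussian kernel matrix $K_0$. Then the concatenations $(z_{x_1},\dots,z_{x_p})$, indexed by $\Omega^p$, have Gaussian kernel matrix $K_0^{\otimes p}$. We often use that $0\preceq X\preceq Y$ implies $X^{\otimes p}\preceq Y^{\otimes p}$.

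**Definition 1 (Lines).** A $j$-line of $\Omega^p$ is obtained by fixing all coordinates except the $j$th. For a matrix $M$ on $\Omega$, the matrix $M_j$ applies $M$ on every $j$-line, and $\bar M=\frac1p\sum_jM_j$.

**Definition 2 (Blocks and fibers).** Let $\Omega$ be partitioned into blocks of equal size, and let $\Pi$ average over each block. For $W\subseteq[p]$, the $W$-fiber through a point is obtained by letting each coordinate in $W$ range over its block. The projection $\Pi_W=\prod_{j\in W}\Pi_j$ averages over $W$-fibers.

### B. Theoretical Guarantees

All proofs are in the Appendix. We begin with the upper bound.

**Lemma IV.1 (Monte Carlo rate).** *After $m$ iterations, ProtoDash and ProtoGreedy each have error at most $1/(m+1)$.*

The lower bound starts from a subspace that either contains the centered indicator of a small set or correlates poorly with every set that is sparse in all blocks.

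**Lemma IV.2 (Hard subspaces).** *Fix $q=2^r\ge2$. Given a 3SAT formula and an integer $T\ge1$ in unary, one can construct in polynomial time a set $\Omega$ with equal blocks and an orthogonal projection $P$ on $\mathbb R^\Omega$. They satisfy $P\Pi=0$ and $P_{xx},\Pi_{xx}\le1/T$ for all $x$, and the following hold.*

*(a) If the formula is satisfiable, there is a map $c:\Omega\to\mathbb F_2^r$ such that $(-1)^{\alpha\cdot c}$ lies in the range of $P$ for every non-zero $\alpha\in\mathbb F_2^r$.*

*(b) Otherwise, for every $\tau>0$ and every $g:\Omega\to[0,1]$ with $\Pi g\le\tau$,*
$$\|Pg\|^2\le\sqrt{3\tau}\,\mathbb Eg+q^{-2}.$$

A small subset of $\Omega^p$ can be dense on some fibers, and there part (b) gives no information. The next lemma lets us discount points that lie on many dense fibers. It preserves the total weight even when the weights have both signs.

**Lemma IV.3 (Dense fibers).** *For every integer $t\ge1$ and all $C,\tau_0,\epsilon>0$ there is $\delta_0>0$, independent of $\Omega$, its blocks and $p$, with the following property. Let $S\subseteq\Omega^p$ have density $\delta\in(0,\delta_0]$. Let $h$ be supported on $S$, with $\|h\|^2\le C/\delta$ and $\|\Pi_jh\|\le2$ for all $j$. Then for some $\tau\in(0,\tau_0]$,*
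$$\big|\langle h,(1-\omega)^t\rangle-\mathbb Eh\big|\le\epsilon,\qquad\text{where }D_j=\{\Pi_j1_S>\tau\},\quad\omega=\frac1p\sum_j1_{D_j}.$$

**Theorem IV.4 (Beating Monte Carlo is NP-hard).** *Fix $\epsilon\in(0,1/2)$. Given $n$ points in $\mathbb Q^d$ and an integer $m$ with $d\le m^\epsilon$, it is NP-hard to distinguish the following cases for the Gaussian kernel.*

- ***Yes:*** *some $m$ of the points, each with weight $1/m$, have error at most $\epsilon/m$.*
- ***No:*** *for every integer $m'\in[m,m/\epsilon]$, every $w\in\mathbb R^n$ with at most $m'$ non-zero entries has error at least $(1-\epsilon)/m'$.*

The Yes case uses equal weights and the No case allows all real weights. The theorem therefore covers the equal weights of [1], the non-negative weights of [2], the convex weights suggested at the end of [2], and the signed weights of kernel quadrature.

**Corollary IV.5 (Optimality of ProtoDash).** *Fix an integer $b\ge1$ and reals $\lambda,\gamma\ge0$. Consider the task of returning at most $bm$ prototypes with*
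$$\mathcal E(w)\le\lambda\cdot\mathrm{OPT}_m+\frac{\gamma}{bm}.$$
*ProtoDash and ProtoGreedy solve it with $\lambda=0$ and $\gamma=1$. For the Gaussian kernel and any $\gamma<1$ it is NP-hard, whatever $\lambda$ and $b$ are, even if signed weights are allowed.*

**Theorem IV.6 (Radial kernels).** *Fix a radial kernel, a rational $s>0$ and a sufficiently small $\epsilon>0$. Put $c_0=\varphi(s)$ and $c_1=s|\varphi'(s)|>0$. Without the restriction on $d$, Theorem IV.4 holds with the bounds*
$$\text{Yes: }\ \frac{1-c_0-c_1+\epsilon}{m},\qquad\text{No: }\ \frac{1-c_0-\epsilon}{m'}.$$

**Remark.** It follows that achieving error $\mathrm{OPT}_m+\gamma/m$ is NP-hard for every $\gamma<\sup_ss|\varphi'(s)|$. For the Laplace kernel this supremum is $1/(2e)$. If $\varphi'(0)$ is finite, then $c_1/(1-c_0)\to1$ as $s\to0$, so approximating $\mathrm{OPT}_m$ within any constant factor is NP-hard. This includes the inverse multiquadric kernel and Matérn kernels of smoothness greater than one.

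## V. Time Complexity

Theorem IV.4 does not exclude an approximation scheme for the score. On its instances the optimal score is bounded below by a constant, so an error of $1/m$ hardly affects the ratio. For a constant gap, the score and the error must be of the same order. We arrange this with a second reduction, in which every row of $K$ has bounded sum.

**Theorem V.1 (No approximation scheme).** *Assume that, for some $\delta>0$, 3SAT formulas of length $M$ cannot be decided in time $O(2^{M^\delta})$. Then there is $c>0$ such that the following holds for all sufficiently small $\epsilon>0$. For the Gaussian kernel, no algorithm with running time*
$$\exp\big((d+\log n)^{c/\epsilon}\big)$$
*always returns a vector $w$ with at most $m$ non-zero entries and*
$$l(w)\ge(1-\epsilon)\max_{|S|\le m}f(S).$$
*This remains true if $d=(\log n)^{1+o(1)}$, if $\|K-I\|\le4\sqrt\epsilon$, and if signed weights are allowed.*

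The assumption is weaker than the Exponential Time Hypothesis. Under it, some fixed ratio below one is out of reach in polynomial time. The obstruction is not poor conditioning, since the restricted concavity and smoothness parameters of [2] are both close to one on these instances.

## VI. Discussion

For guarantees of the form in Corollary IV.5, there is no gap between ProtoDash, ProtoGreedy and the best polynomial-time algorithm. Improvements such as those in [9], [10] need assumptions on the data, and the existence of a summary that beats sampling by a large constant factor is not a sufficient assumption.

These are worst-case statements in growing dimension, and the constants in the reductions are very large. They do not show that ProtoDash has the best approximation ratio for the score. We do not determine that ratio, and we do not know whether an approximation scheme can be ruled out from P $\ne$ NP alone.

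## Appendix

### A. Proof of Lemma IV.1

Let $\zeta$ be the weights after $i$ iterations. Put $e_i=\mathcal E(\zeta)$ and $g=K(\mathbf 1/n-\zeta)$. The optimality conditions give $\zeta^Tg=0$, and $g_j\le0$ at every selected index. Hence $e_i=\frac1n\sum_jg_j$.

If $e_i>0$, the largest $g_j$ is at least $e_i$ and occurs at an unselected index. Giving that index weight $g_j$ lowers the error by $g_j^2$. Both algorithms do at least this well, so
$$e_{i+1}\le e_i-e_i^2\le\frac{e_i}{1+e_i}.$$
Since $e_0\le1$, induction gives $e_m\le1/(m+1)$. ∎

### B. Proof of Lemma IV.2

A label cover instance consists of a regular graph $(V,E)$, a label set $\Sigma$, and a map $\pi_{e,u}:\Sigma\to\Sigma'$ for each endpoint $u$ of each edge $e$. A labeling satisfies $e$ if the labels of its endpoints have equal images. We use the smooth label cover theorem of [17], in the form stated in [18].

> For all $\zeta,\gamma>0$ it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges. The alphabets have constant size, and the instances have three further properties.
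> 1. For each vertex $u$ and labels $b\ne b'$, a random edge $e$ at $u$ has $\pi_{e,u}(b)=\pi_{e,u}(b')$ with probability at most $\gamma$.
> 2. Every preimage $\pi_{e,u}^{-1}(i)$ has size at most $\Delta$, where $\Delta$ depends only on $\zeta$.
> 3. For every $\xi>0$, any set of $\xi|V|$ vertices spans at least $\xi^2|E|/2$ edges.

Set $\xi=q^{-10}/256$. Choose $\zeta<\xi^{10}/64$, and then choose $\gamma$ with $2\gamma(16\Delta^2/\xi^4)^2\le\xi^2/4$.

Call a family $z=(z_u)_{u\in V}$ of vectors in $\mathbb R^\Sigma$ *consistent* if, for every edge $e=uu'$ and every $i\in\Sigma'$,
$$\sum_{b\in\pi_{e,u}^{-1}(i)}z_u(b)=\sum_{b\in\pi_{e,u'}^{-1}(i)}z_{u'}(b).$$

**Claim.** In the unsatisfiable case, a consistent family has fewer than $\xi|V|$ vertices $u$ with both $\sum_bz_u(b)^2\le\xi^{-2}$ and $\max_b|z_u(b)|\ge\xi$.

Suppose the set $V_0$ of such vertices has size at least $\xi|V|$. For $u\in V_0$ let
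$$L_u=\{b:|z_u(b)|\ge\xi/2\},\qquad L'_u=\{b:|z_u(b)|\ge\xi/(4\Delta)\}.$$
These sets have sizes at most $4/\xi^4$ and $16\Delta^2/\xi^4$. By properties 1 and 3 and regularity, at least $\xi^2|E|/4$ edges $uu'$ lie inside $V_0$ and have their two maps injective on $L'_u$ and $L'_{u'}$ respectively.

On such an edge take $b$ with $|z_u(b)|\ge\xi$. The other entries in its preimage class have total absolute value at most $\xi/4$. The class sum therefore has absolute value at least $3\xi/4$, and so does the matching class sum at $u'$. That class contains at most one member of $L'_{u'}$, so it must contain a member of $L_{u'}$.

Labeling each $u\in V_0$ randomly from $L_u$ now satisfies an expected fraction at least $(\xi^2/4)(\xi^4/4)^2>\zeta$ of the edges. This contradiction proves the claim.

**Construction.** Let $\Omega=V\times(\mathbb F_2^r)^\Sigma\times[T]$, with one block for each $u\in V$. Let $P$ project onto the space of functions
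$$F(u,y,s)=\sum_{b\in\Sigma}\ \sum_{\alpha\ne0}z^\alpha_u(b)(-1)^{\alpha\cdot y_b},\qquad\text{each }z^\alpha\text{ consistent}.\tag{2}$$
These functions have mean zero on each block, so $P\Pi=0$. They do not depend on $s$, so $P_{xx}=\sum_{x'}P_{xx'}^2\ge TP_{xx}^2$. Thus $P_{xx}\le1/T$. Also $\Pi_{xx}\le1/T$, since blocks have at least $T$ elements.

**Part (a).** Given a satisfying labeling $b(\cdot)$, put $c(u,y,s)=y_{b(u)}$. The indicator vectors of the labels $b(u)$ form a consistent family, so each $(-1)^{\alpha\cdot c}$ with $\alpha\ne0$ has the form (2).

**Part (b).** Write $F=Pg$ in the form (2). Then $\|F\|\le1$ and $\|F\|^2=\langle g,F\rangle$. Let $\mathbb E_u$ average over block $u$, and put
$$\sigma_u^2=\mathbb E_uF^2=\sum_{\alpha,b}z_u^\alpha(b)^2.$$
Call $u$ good if $\sigma_u^2\le1/\xi$ and $|z_u^\alpha(b)|<\xi$ for all $\alpha,b$. By Markov's inequality and the claim, at most a $q\xi$ fraction of the blocks are not good. By Cauchy–Schwarz, they contribute at most $\sqrt{q\xi}\le(q^2\xi)^{1/4}$ to $\langle g,F\rangle$.

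On a good block, $F$ is a sum over $b$ of independent centered variables bounded by $q\xi$. Hence
$$\mathbb E_uF^4\le3\sigma_u^4+q^2\xi^2\sigma_u^2\le3\sigma_u^4+q^2\xi.$$
Hölder's inequality and $0\le g\le1$ give
$$\mathbb E_u[gF]\le(\mathbb E_ug)^{3/4}(\mathbb E_uF^4)^{1/4}\le(3\tau)^{1/4}(\mathbb E_ug)^{1/2}\sigma_u+(q^2\xi)^{1/4}.$$
Averaging over blocks yields
$$\|F\|^2\le(3\tau)^{1/4}(\mathbb Eg)^{1/2}\|F\|+\tfrac12q^{-2}\le\tfrac12\|F\|^2+\tfrac12\sqrt{3\tau}\,\mathbb Eg+\tfrac12q^{-2},$$
which is (b). ∎

### C. Proof of Lemma IV.3

We show that, on $S$, being dense in every direction of $W$ is almost the same as lying in a dense $W$-fiber. The latter event carries little signed weight.

Let $\Pr$ refer to a uniform point of $S$, and put $\rho_W=\Pi_W1_S$. Choose $\eta\in(0,\min(\tau_0,1/2)]$ with $2\sqrt{Ct\eta}\le2^{-t-1}\epsilon$. For $1\le i\le t$, let $W_i$ be the set formed by $i$ independent uniform draws from $[p]$.

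**Choice of threshold.** Put $\tau_1=\eta$ and $\tau_{s+1}=\tau_s^{2t+1}$. The intervals $[\tau_s^{2t},\tau_s]$ are disjoint. By the pigeonhole principle, some $\tau=\tau_s$ with $s\le\lceil t/\eta\rceil$ satisfies
$$\mathbb E_{W_i}\,b_{W_i}\le\eta\quad(1\le i\le t),\qquad\text{where }b_W=\Pr[\tau^{2t}\le\rho_W\le\tau].\tag{3}$$
This $\tau$ is at most $\eta$, and it is bounded below in terms of $t$ and $\eta$ alone.

Fix a non-empty $W$ with $|W|\le t$. Put $D_W=\{\rho_W>\tau\}$ and $D'_W=\bigcap_{j\in W}D_j$.

**From $D_W$ to $D'_W$.** For $j\in W$, the event $\{\rho_j\le\eta\rho_W\}$ is a union of $j$-fibers. Therefore
$$\mathbb E\big[1_S1_{\{\rho_j\le\eta\rho_W\}}\big]=\mathbb E\big[\rho_j1_{\{\rho_j\le\eta\rho_W\}}\big]\le\eta\delta.$$
Outside this event, a point of $D_W\setminus D_j$ has $\tau^2\le\rho_j\le\tau$. So
$$\Pr[D_W\setminus D'_W]\le t\eta+\sum_{j\in W}b_{\{j\}}.\tag{4}$$

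**From $D'_W$ to $D_W$.** Start with $A=S\cap D'_W$. While some $j$-fiber with $j\in W$ meets $A$ in positive density less than $\eta\tau$, delete its points from $A$. The set $S$ has density greater than $\tau$ on each such fiber, and each fiber is used at most once. Thus at most $t\eta|S|$ points are deleted.

The remaining set has density at least $\eta\tau$ on every $j$-fiber it meets, for each $j\in W$. It therefore has density at least $(\eta\tau)^{|W|}\ge\tau^{2t}$ on every $W$-fiber it meets. This follows by induction on $|W|$, applying the inductive bound to the $(W\setminus\{j\})$-fibers through the surviving points of one $j$-fiber. Hence
$$\Pr[D'_W\setminus D_W]\le t\eta+b_W.\tag{5}$$

**Signed weight.** The set $D_W$ is a union of $W$-fibers and has density at most $\delta/\tau$. Since $\|\Pi_Wh\|\le2$,
$$|\langle h,1_{D_W}\rangle|=|\langle\Pi_Wh,1_{D_W}\rangle|\le2\sqrt{\delta/\tau}.$$
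Since $h$ is supported on $S$, Cauchy–Schwarz gives
$$|\langle h,1_{D'_W}-1_{D_W}\rangle|\le\sqrt{C\Pr[D_W\triangle D'_W]}.$$
For $W=W_i$, the last probability has expectation at most $4t\eta$ by (3)–(5). Moreover $\omega^i=\mathbb E_{W_i}1_{D'_{W_i}}$. Thus
$$|\langle h,\omega^i\rangle|\le2\sqrt{\delta/\tau}+2\sqrt{Ct\eta}\le2^{-t}\epsilon$$
once $\delta_0$ is small enough. Expanding $(1-\omega)^t$ by the binomial theorem completes the proof. ∎

### D. Proof of Theorem IV.4

We prove the statement with $1-4\epsilon$ in the No case. Starting from a smaller $\epsilon$ gives the stated form. We may assume that the formula is large.

**Constants.** Put
$$B=e^{4/\epsilon},\qquad t=\lceil6B/\epsilon\rceil,\qquad\tau_0=\frac1{3t^2},\qquad R=\frac2{\epsilon^2}.$$
Take $\delta_0$ from Lemma IV.3 with $C=6B$ and accuracy $\epsilon/3$. Choose a power of two $q\ge t$ such that
$$\frac1{\epsilon q}\le\min(\delta_0,\epsilon/3),\qquad\sqrt{2B/q}\le\epsilon/3.$$
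For an integer $p>2/\epsilon$, let $a=\epsilon/(2p)$ and $\theta=Ra=1/(\epsilon p)$. Choose $p$ so large that $\theta\le1/36$ and $\ln(1/a)\ge R+2$. Finally put $\Lambda=q^2/\theta$ and $T=\lceil4R^2\Lambda^2\rceil$. All these constants depend only on $\epsilon$.

**The points.** Apply Lemma IV.2 and set $Z=\Lambda\Pi-P$. Then $Z\succeq-I$ and $Z^2=\Lambda^2\Pi+P$. The diagonal bounds on $P$ and $\Pi$ give
$$R|Z_{xy}|\le\tfrac12,\qquad R^2\sum_yZ_{xy}^2\le\tfrac12.\tag{6}$$
Define $G_{xx}=0$ and $G_{xy}=\ln(1+RZ_{xy})$ for $x\ne y$. We have $|\ln(1+s)-s|\le s^2$ for $|s|\le1/2$. By (6), the symmetric matrix $G-RZ$ has absolute row sums at most one. Consequently $\ln(1/a)I+G\succeq I$.

Choose points $z_x\in\mathbb R^{|\Omega|}$ with Gram matrix $\frac12(\ln(1/a)I+G)$. For $x\ne y$ their Gaussian kernel is $ae^{G_{xy}}=a+\theta Z_{xy}$. Hence
$$K_0=(1-a)I+aJ+q^2\Pi-\theta P-\theta\,\mathrm{diag}(Z).$$
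By (6), the last term has norm at most $a$. Therefore
$$(1-2a)(I+q^2\Pi-2\theta P)\preceq K_0\preceq I+aJ+q^2\Pi-\theta P.\tag{7}$$

The data set is the $p$th Cartesian power of these points. Thus $K=K_0^{\otimes p}$, $n=|\Omega|^p$ and $d=p|\Omega|$. Set $m=n/q$. The size is polynomial, and $d\le m^\epsilon$ for large formulas.

**Yes case.** Let $S=\{x\in\Omega^p:\sum_jc(x_j)=0\}$. Then
$$v=q1_S-1=\sum_{\alpha\ne0}\big((-1)^{\alpha\cdot c}\big)^{\otimes p}.$$
Each factor is fixed by $P$ and annihilated by $\Pi$ and $J$. In particular $\mathbb Ev=0$, so $|S|=m$ and $\|v\|^2=q-1$. By (7),
$$\langle v,Kv\rangle\le(1-\theta)^pq\le e^{-1/\epsilon}q\le\epsilon q.$$
By (1), equal weights on $S$ have error at most $\epsilon/m$.

**No case.** The projections $P_j$ and $\Pi_j$ all commute. We have $1-2\theta\ge e^{-4\theta}$ and $(1-2a)^p\ge1-\epsilon$. So (7) gives
$$K\succeq(1-\epsilon)\,B^{-\bar P}\prod_j(I+q^2\Pi_j).\tag{8}$$

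Let $w$ be supported on a set $S$ of size $m'$, and put $\delta=m'/n\in[1/q,1/(\epsilon q)]$. Write $h=nw$ and $v=h-1$. We may assume $\langle v,Kv\rangle\le1/\delta$, since otherwise we are done. As $0\preceq\bar P\preceq I$, inequality (8) implies
$$\|v\|^2\le2B/\delta,\qquad\|\Pi_jv\|^2\le2B/q.$$
Thus $\|h\|^2\le6B/\delta$, $\|\Pi_jh\|\le2$ and $|\mathbb Eh-1|\le\epsilon/3$.

Apply Lemma IV.3 and use the test function $g=1_S(1-\omega)^t$. It satisfies
$$\|g\|^2\le\delta,\qquad\langle v,g\rangle=\langle h,g\rangle-\mathbb Eg\ge1-\epsilon.\tag{9}$$

For each $j$, split $g=g1_{D_j}+g1_{D_j^c}$. The first parts are small on average:
$$\frac1p\sum_j\|g1_{D_j}\|^2\le\mathbb E\big[1_S\,\omega(1-\omega)^t\big]\le\delta/t.$$
On every $j$-line, the second part takes values in $[0,1]$ and has block means at most $\tau\le\tau_0$. Averaging Lemma IV.2(b) over lines gives
$$\|P_j(g1_{D_j^c})\|^2\le\delta/t+q^{-2}\le2\delta/t.$$
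Together these give $\langle g,\bar Pg\rangle=\frac1p\sum_j\|P_jg\|^2\le6\delta/t\le\epsilon\delta/B$. Since $B^s\le1+Bs$ on $[0,1]$,
$$\langle g,B^{\bar P}g\rangle\le(1+\epsilon)\delta.$$
Finally, by (8), (9) and Cauchy–Schwarz,
$$\langle v,Kv\rangle\ge(1-\epsilon)\langle v,B^{-\bar P}v\rangle\ge(1-\epsilon)\frac{\langle v,g\rangle^2}{\langle g,B^{\bar P}g\rangle}\ge\frac{(1-\epsilon)^3}{(1+\epsilon)\delta}\ge\frac{1-4\epsilon}{\delta}.$$
By (1), $\mathcal E(w)\ge(1-4\epsilon)/m'$.

**Precision.** Compute rational coordinates so that each kernel entry changes by at most $n^{-2}$. This takes polynomial time and changes $K$ by at most $1/n$ in norm. By (8), $K\succeq I/(2B)$. Every error therefore changes by a factor $1+o(1)$, which the rescaling of $\epsilon$ absorbs. ∎

### E. Proof of Corollary IV.5

The upper bound is Lemma IV.1 with $bm$ iterations. For $\gamma<1$, choose a small $\epsilon\le1/b$ with $\lambda b\epsilon+\gamma<1-\epsilon$. On a Yes instance of Theorem IV.4, the returned error is at most $(\lambda b\epsilon+\gamma)/(bm)$. On a No instance it is at least $(1-\epsilon)/(bm)$. Evaluating the error distinguishes the two cases. ∎

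### F. Proof of Theorem IV.6

Let $K$ be the matrix of Appendix D before rounding, and choose new points with Gram matrix $sK/2$. Their squared distances are $s(1-K_{xy})$. Their kernel matrix is therefore
$$K'=\sum_{i\ge0}c_iK^{\circ i},\qquad c_i=\int e^{-ts}\frac{(ts)^i}{i!}\,d\nu(t),$$
where $\circ$ denotes entrywise powers. The $c_i$ are non-negative and sum to one, and $c_0,c_1$ are as in the statement.

Fix $i\ge2$. For $|y|\le1/2$ we have $|(1+y)^i-1-iy|\le i^2(3/2)^iy^2$. Together with (6), this gives
$$K_0^{\circ i}=I+a^iJ+ia^iR\Lambda\Pi+E^{(i)},$$
$$\|E^{(i)}\|\le a^i\big(1+iR+i+i^2(3/2)^i\big)\le R(6a)^i\le36\theta a\le a.$$
Since $K^{\circ i}=(K_0^{\circ i})^{\otimes p}$, it follows that $K^{\circ i}\succeq(1-\epsilon)I$.

In the Yes case, $v$ is annihilated by $J$ and $\Pi$ in every coordinate. Hence $\langle v,K^{\circ i}v\rangle\le(1+a)^pq\le(1+\epsilon)q$ for $i\ge2$. Adding the terms $i=0,1$ gives
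$$\langle v,K'v\rangle\le(1-c_0-c_1+\epsilon)q.$$

In the No case we may assume that the error is at most $1/m'$. The term $c_0J$ then forces $(\mathbb Eh-1)^2\le1/(c_0m)=o(1)$. By Cauchy–Schwarz on the support of $h$,
$$\|v\|^2\ge\|h\|^2-(\mathbb Eh)^2\ge(1/\delta-1)(\mathbb Eh)^2\ge(1-\epsilon)/\delta.$$
We use this for $i\ge2$ and Appendix D for $i=1$, and obtain
$$\langle v,K'v\rangle\ge(1-c_0)(1-4\epsilon)/\delta.$$

Rounding is handled as before. Indeed $K'\succeq c_1K$, distinct points have squared distance in $[s/2,s]$, and $\varphi$ is Lipschitz near that interval. Rescaling $\epsilon$ finishes the proof. ∎

### G. Proof of Theorem V.1

We use two known results.

- *Gap Max-Cut* [19]. There are a constant $\eta\in(0,1)$ and a polynomial-time reduction from 3SAT to pairs $(G,\kappa)$, where $G=(V,E)$ is a simple graph with degrees between one and three. The maximum cut is at least $\kappa$ for satisfiable formulas, and at most $\kappa-\eta|E|$ otherwise.
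- *Deterministic Johnson–Lindenstrauss embedding* [20]. Any $N$ points can be mapped in polynomial time to dimension $O(\xi^{-2}\log N)$, preserving squared distances within a factor $1\pm\xi$.

Let $L$ be the largest odd integer with $\beta:=\eta/(120L)\ge\sqrt\epsilon$. For small $\epsilon$ we have $L\ge3$ and $\beta\le2\sqrt\epsilon$. Below, $\epsilon$ is fixed and the formula length tends to infinity.

**The graph.** Replace $G$ by two disjoint copies and double $\kappa$. Then replace every edge by a path of length $L$. The resulting graph $G'$ has vertex set $\Omega$ of size $N\le2L|E|$. Since $L$ is odd,
$$\mathrm{maxcut}(G')=(L-1)|E|+\mathrm{maxcut}(G).$$
Thus $\chi=\mathrm{maxcut}(G')/(3N)$ has a gap of at least $\eta/(6L)=20\beta$ between the two cases. Using opposite signs on the two copies gives a maximum cut $\sigma:\Omega\to\{\pm1\}$ with $\mathbb E\sigma=0$.

**The points.** Map the $i$th vertex of the path from $u$ to $u'$, for $0\le i\le L$, to $(L-i)e_u+ie_{u'}\in\mathbb R^V$. Distinct vertices have squared distance at least $2$, with equality for neighbors. Vertices with disjoint supports have squared distance at least $L^2$.

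Append one coordinate for each edge and each vertex of $G'$. Give $x$ the value $1/\sqrt2$ on its incident edges and $\sqrt{(3-\deg x)/2}$ on its own coordinate. This adds $2$ to the squared distance of neighbors and $3$ to that of other pairs. Seen from any vertex, the squared distances are now

- exactly $4$ to its neighbors,
- at least $5$ to all other vertices,
- at least $L^2$ to all but $O(L)$ vertices.

Put $p=\lceil N^{8/L^2}\rceil$ and $\theta=\beta/(3p)$. Multiply squared distances by $\frac14\ln(1/\theta)$. Then reduce the dimension to $O(\log^5N)$ and round, with total relative distortion at most $(\ln N)^{-2}$.

Let $A$ be one third of the adjacency matrix of $G'$, so $\|A\|\le1$. Since $\ln(1/\theta)=O(\ln N)$, neighbors have kernel value $\theta(1+o(1))$. Since $N\le\theta^{-L^2/8}$, the other off-diagonal entries of a row sum to at most
$$O(L)\,\theta^{5/4-o(1)}+N\theta^{L^2/4-o(1)}=o(\theta).$$
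Hence $\|K_0-I-(\beta/p)A\|=o(1/p)$.

Take the $p$th Cartesian power, with $n=N^p$ and $m=n/2$. In the expansion of $K=(I+(K_0-I))^{\otimes p}$, the terms of order at least two have total norm at most $e^\beta-1-\beta+o(1)$. For large $N$ we conclude that
$$\|K-I-\beta\bar A\|\le\beta^2,\qquad\|K-I\|\le2\beta\le\min(4\sqrt\epsilon,\,1/5).\tag{10}$$
Also $d=O(p\log^5N)=(\log n)^{1+o(1)}$.

**Weights matter only to second order.** Let $|S|=n/2$, with complement $S^c$. If a real vector $w$ is supported on $S$, then $v=nw-1=y-1_{S^c}$, where $y$ is supported on $S$. Since $\langle y,1_{S^c}\rangle=0$, (10) gives
$$\langle v,Kv\rangle\ge\langle1_{S^c},K1_{S^c}\rangle-4\beta\|y\|+\tfrac45\|y\|^2\ge\langle1_{S^c},K1_{S^c}\rangle-5\beta^2.\tag{11}$$
The non-negative weights $w=1_S/n$ correspond to $y=0$ and attain $\langle1_{S^c},K1_{S^c}\rangle$.

**The score measures a cut.** Put $D=\langle1,A1\rangle\in[0,1]$ and $\mathrm{cut}(S)=\langle1_{S^c},\bar A1_S\rangle$. The function $\bar A1$ is an average of $p$ independent variables in $[0,1]$, each of mean $D$. Thus $\|\bar A1-D\|\le p^{-1/2}$, and
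$$\langle1_{S^c},\bar A1_{S^c}\rangle=D/2-\mathrm{cut}(S)+o(1).$$
By (1), $2n\,l(w)=\langle1,K1\rangle-\langle v,Kv\rangle$. Combining this with (10) and (11) yields
$$\Big|\,2nf(S)-\tfrac12(1+\beta D)-\beta\,\mathrm{cut}(S)\Big|\le8\beta^2.\tag{12}$$
The same estimate holds if $f(S)$ is defined with signed weights.

On every line, $S$ induces a cut of $G'$. Averaging over lines gives $\mathrm{cut}(S)\le\chi$. The set $\{x:\prod_j\sigma(x_j)=1\}$ has size $n/2$ and induces a maximum cut on every line, so it attains equality.

As $f$ is monotone, (12) shows that $2n\max_{|S|\le m}f(S)$ is within $8\beta^2$ of $\frac12(1+\beta D)+\beta\chi$. In particular it is at most one. Since $\epsilon\le\beta^2$, any output $w$ meeting the guarantee in the theorem satisfies
$$\big|\,2n\,l(w)-\tfrac12(1+\beta D)-\beta\chi\big|\le9\beta^2.$$
This determines $\chi$ within $9\beta$. The gap is $20\beta$, so it decides the formula.

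**Running time.** There are absolute constants $C_1,C_2$ such that, for long formulas,
$$d+\log n\le N^{9/L^2}\le N^{C_1\epsilon},\qquad N\le M^{C_2}.$$
Set $c=\delta/(2C_1C_2)$ and take $\epsilon<c$. Building the instance, running the supposed algorithm and evaluating $l(w)$ take total time $\exp(O(M^{\delta/2}))$. This contradicts the assumption. ∎
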